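# Tight Bounds on Most-General Fitting Queries for a Single Negative Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large most-general fitting Boolean conjunctive queries (CQs) can be when there is one negative example. Suppose that a positive example with $m$ values and a negative example with $n$ values admit a finite basis of most-general fitting CQs. For schemas of bounded arity, the cores in a minimal basis then have size $2^{O(mn^2)}$, and we construct digraphs for which they reach size $2^{\Omega(mn^2)}$. In particular, the minimal obstructions of an $n$-vertex digraph with finite duality have worst-case size $2^{\Theta(n^2)}$ and worst-case diameter $\Theta(n^2)$. Without finite duality, a smallest minimal obstruction, when one exists, has worst-case size $2^{2^{\Theta(n)}}$, and deciding its existence is ExpTime-complete. Equivalently, it is ExpTime-complete to decide whether a digraph has an upper cover in the homomorphism order.

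## 1 Introduction

A query *fits* a collection of labeled examples if it holds in the positive examples and fails in the negative ones. Many queries may fit, so one looks for extremal representatives. Ten Cate, Dalmau, Funk and Lutz [1] developed this idea for conjunctive queries. A fitting CQ is *weakly most-general* if no strictly more general CQ fits. A *basis* is a finite set of fitting CQs such that every fitting CQ is contained in one of them.

The lower bounds on query size in [1] use a growing number of positive examples, whose direct product is exponentially large. Yet the upper bounds in [1] remain high when there is no product to take. In this paper we ask how far they can be improved for the simplest inputs, which have one negative example and at most one positive example.

**Example 1.1.** Consider Boolean CQs over one binary relation, with no positive example. If the negative example is the strict linear order on $n$ values, then the directed path with $n$ edges is a basis, by the Gallai–Hasse–Roy–Vitaver theorem. If it is a symmetric edge, then the fitting CQs are those that contain an odd cycle, and none is weakly most-general [1].

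With no positive example, these are classical objects. The weakly most-general fitting CQs for a negative example $D$ are its *minimal obstructions* in the homomorphism order. A basis exists exactly when $D$ has *finite duality*, and the union of its members is then the most-general fitting union of CQs.

Our main result concerns bases. For a positive example with $m$ values and a negative example with $n$ values, [1, Appendix B] bounds the diameter of the members of a minimal basis by $O(mn^2)$ and their size by $2^{O(mn^2\log n)}$. We remove the logarithm and show that the resulting exponent is optimal, already for digraphs. The quadratic term is thus real: a digraph with $O(n)$ vertices can have only finitely many minimal obstructions, one of which has at least $2^{n^2}$ vertices.

Our second result concerns negative examples without finite duality. We show that the trees rejected by any tree automaton are, up to an encoding, the minimal obstructions of a digraph with linearly many vertices. This gives tight bounds on size and complexity. The ExpTime-hardness proof in [1] needs a growing schema, and it does not cover inputs that are promised to have a fitting query. Both points are raised there (Sections 3.5 and 5.5). We settle both, for CQs and for tree CQs.

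| | Positive examples | From [1] | This paper |
|---|---|---|---|
| Size of a member of a minimal basis | one, with $m$ vertices | $2^{O(mn^2\log n)}$ | $2^{\Theta(mn^2)}$ (Thms 3.1, 3.4) |
| Diameter of such a member | one, with $m$ vertices | $O(mn^2)$ | $\Theta(mn^2)$ (Thm 3.4) |
| Size of a smallest weakly most-general fitting | none | at most doubly exponential | $2^{2^{\Theta(n)}}$ (Thms 4.3, 4.5) |
| Existence of a weakly most-general fitting | none | in ExpTime | ExpTime-complete (Thm 4.6) |

*Table 1. Worst-case bounds for Boolean CQs over digraphs, with one negative example on $n$ vertices. The first two rows also hold with no positive example and $m=1$.*

In these bounds, examples are measured by their number of values, as in [1, Appendix B], and not by their number of facts.

### Related Work

Larose, Loten and Tardif [2] characterized finite duality by dismantling the square of a structure; see also [3]. The bounds in [1] adapt their method. Our upper bound rests on their characterization, but counts facts directly instead of bounding degree and diameter separately. Nešetřil and Tardif [4] characterized dualities and gaps, and in [5] they showed that a dual can be superpolynomially larger than its obstruction. We study the opposite direction, for which we know of no earlier lower bound with a superlinear exponent.

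Several ingredients of our constructions are known. Cycles of coprime lengths and zigzag stretching are used in [1], and a comparable quadratic phenomenon occurs for local automata [6]. The path gadgets are standard [7]. The digraph $\Omega(D)$ in Section 3.3 is a right adjoint of the kind studied in [8]. The digraph $H_0$ in Section 4.2 is a dual of a regular family of trees, as in Erdős, Pálvölgyi, Tardif and Tardos [9].

## 2 Preliminaries

### 2.1 Basic Notions

An *instance* $I$ is a finite set of facts over a finite domain, whose size we write $|I|$. Examples have at least one fact, so isolated values do no harm. The instance $I-f$ omits the fact $f$ and keeps the domain. An instance is a *tree* if its incidence multigraph is a tree. Distances count the facts on a shortest path. A *digraph* is an instance over one binary relation $E$.

We write $I\to J$ if there is a homomorphism from $I$ to $J$. Instances that map to each other are *equivalent*, and a *core* is an instance that maps to no proper subinstance of itself.

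Until Section 5, CQs are Boolean and are identified with their canonical instances. Thus $G$ *fits* a positive example $P$ and a negative example $D$ if $G\to P$ and $G\not\to D$. It is *weakly most-general* if, moreover, every fitting $G'$ with $G'\to G$ is equivalent to $G$. A *basis* for $(P,D)$ is a finite set of fitting instances such that every fitting instance receives a homomorphism from one of them. A minimal basis consists of weakly most-general fittings, which we take to be cores. Having no positive example amounts to letting $P$ be the one-element instance with all facts.

**Lemma 2.1.** *$(P,D)$ has a basis if and only if there is a bound $K$ such that every fitting instance has a fitting subinstance with at most $K$ facts.*

*Proof.* Given a basis, take the homomorphic images of its members. Conversely, the fitting instances with at most $K$ facts and no isolated values form, up to isomorphism, a basis. ∎

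**Lemma 2.2.** *Let $T$ be a core that is weakly most-general for $(P,D)$. Then $T$ is a tree, and $T-f\to D$ for every fact $f$ of $T$.*

*Proof.* Since $T\not\to T-f$, the instance $T-f$ does not fit, so it maps to $D$. It follows that $T$ is connected. Weakly most-general Boolean cores are acyclic by [1, Section 3.3], which builds on [4]. ∎

### 2.2 Frontiers and Dismantling

Let $T$ be an oriented tree with at least one edge. The digraph $\mathrm{Fr}(T)$ has a vertex $(v,e)$ for each vertex $v$ of $T$ and each edge $e$ at $v$. Each edge $e=(u,v)$ of $T$ contributes all edges from $(u,e')$ to $(v,e'')$, except the one with $e'=e''=e$.

**Theorem 2.3** ([4]; see [1, Section 3.3]). *If $T$ is a core, then $G\to\mathrm{Fr}(T)$ if and only if $G\to T$ and $T\not\to G$.*

A value $y$ *dominates* a value $x$ in $J$ if replacing any one occurrence of $x$ by $y$ in a fact of $J$ gives a fact of $J$. Sending $x$ to $y$ and fixing all other values is then a homomorphism, called a *fold*.

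**Theorem 2.4** ([2]). *Let $C$ be a core with finite duality. The off-diagonal pairs of $C\times C$ can be listed as $\pi_1,\pi_2,\dots$ so that each $\pi_t$ is dominated by another pair in the instance $J_{t-1}$ obtained from $C\times C$ by deleting $\pi_1,\dots,\pi_{t-1}$.*

### 2.3 Encodings by Digraphs

Fix colours $1,\dots,\kappa$, each declared *low* or *high*, and let $L=\kappa+3$. The oriented path $Q_c$ consists of $c+2$ forward edges, one backward edge, and $L-c-1$ forward edges. Its *root* is its first vertex if $c$ is low, and its second vertex if $c$ is high.

A *coloured graph* is a digraph with one colour on each vertex, in which all edges go from low to high colours. Given a coloured graph $X$, let $\widehat X$ be the digraph obtained by attaching a copy of $Q_c$, by its root, to each vertex of colour $c$.

The vertices of $\widehat X$ have *levels* $0,\dots,L$. Each attached path starts at level $0$, and each edge raises the level by one. The edges from level $1$ to level $2$ are pairwise disjoint.

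**Lemma 2.5.** *$Q_c$ maps to $\widehat X$ with its root sent to $v$ if and only if $v$ is a vertex of $X$ of colour $c$. Hence the restrictions to $X$ of homomorphisms $\widehat X\to\widehat Y$ are exactly the colour-preserving homomorphisms $X\to Y$.*

*Proof.* A homomorphism $Q_c\to\widehat X$ preserves levels. The part of $Q_c$ at levels at least $2$ is connected, so it maps into one attached path $Q_{c'}$. The initial directed segment forces $c\le c'$, and the final one forces $c\ge c'$. Following unique in-neighbours back from the third vertex shows that the root goes to the root. The remaining claims are immediate. ∎

A *program* is a finite set of rules over unary predicates, of the forms
$$Y(v)\leftarrow Y_1(v)\wedge\dots\wedge Y_j(v)\quad(j\ge0),\qquad Y(v)\leftarrow E(u,v)\wedge Y'(u),\qquad Y(u)\leftarrow E(u,v)\wedge Y'(v).$$
Its *type digraph* $\mathbb T$ has as vertices the sets of predicates that are closed under the rules of the first form. Its edges are the pairs of such sets that satisfy the other rules. Homomorphisms $G\to\mathbb T$ are exactly the interpretations on $G$ that satisfy the program. The least one, $\tau_G$, assigns to each vertex the predicates derivable there.

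Our programs always contain predicates $\mathrm{Col}_c$, derivable at $v$ exactly when $Q_c$ maps to $G$ with its root sent to $v$. The rules for these follow $Q_c$ from its ends to its root.

## 3 The Case of Finite Bases

### 3.1 Upper Bounds

**Theorem 3.1.** *Let the schema have arity at most $r$, where $r\ge2$, and let $|P|=m$ and $|D|=n$. If $(P,D)$ has a basis, then every member of a minimal basis has at most $r^{2mn^2}$ facts and diameter at most $2mn^2$.*

The idea is to describe each path of a member by a sequence of pairs that first rises and then falls in the dismantling order. Two sets of pairs determine such a sequence.

*Proof.* We first absorb $P$ into the negative example. Let $D^+$ extend $P\times D$ by a value $*$, by all facts in which $*$ occurs, and by new unary *labels* $L_p$, for $p$ in $P$, that hold exactly on $\{p\}\times D$.

Unlabeled values can always be sent to $*$. So an instance maps to $D^+$ if and only if:

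- no value has two labels;
- the labels define a homomorphism from the labeled part to $P$; and
- the labeled part, with the labels ignored, maps to $D$.

A failure of the first or second condition is witnessed by at most $r+1$ facts. If only the third fails, Lemma 2.1 gives a bounded witness. Hence $D^+$ has finite duality.

Let $C$ be the core of $D^+$, and apply Theorem 2.4. Call $t$ the *rank* of $\pi_t$, and let $\rho_t:C\times C\to J_t$ be the composition of the first $t$ folds.

Let $T$ be a member of a minimal basis, labeled according to some homomorphism to $P$. By Lemma 2.2, $T$ is a tree and $T-f\to C$ for every original fact $f$. Also $T\not\to C$.

Fix an original fact $f$. For any other original fact $g$, let
$$f,\ u_1,\ e_1,\ u_2,\ \dots,\ u_\ell,\ e_\ell=g$$
be the path from $f$ to $g$ in the incidence tree. Take homomorphisms $h:T-f\to C$ and $h':T-g\to C$, and put $\varphi=(h,h')$.

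No pair $\varphi(u_i)$ is diagonal. Otherwise we could use $h'$ on the side of $u_i$ that contains $f$, and $h$ elsewhere, and obtain $T\to C$. Both entries of $\varphi(u_i)$ carry the label of $u_i$. So these pairs come from a fixed set of at most $N=mn(n-1)$ pairs. Let $t_i$ be the rank of $\varphi(u_i)$, and choose $h,h'$ to maximize $\sum_i t_i$.

*Claim. There is no $i$ with $1<i<\ell$ and $t_{i-1}\ge t_i\le t_{i+1}$.*

Suppose there is, and let $t=t_i$. Delete $u_{i-1}$ and $u_{i+1}$ from the incidence tree, and let $Z$ be the set of values in the component of $u_i$. Replace $\varphi$ by $\rho_t\circ\varphi$ on $Z$.

Consider a fact that meets $Z$. It is neither $f$ nor $g$, so $\rho_{t-1}\circ\varphi$ sends it to a fact of $J_{t-1}$. The map $\rho_{t-1}$ fixes $\varphi(u_{i-1})$ and $\varphi(u_{i+1})$. The new image therefore arises from that fact of $J_{t-1}$ by replacing some occurrences of $\pi_t$ with the pair that dominates it. So it is again a fact. We have obtained another valid choice of $h,h'$, in which $t_i$ is larger and the other ranks are unchanged. This proves the claim.

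By the claim, $t_1,\dots,t_\ell$ is a strictly increasing sequence followed by a strictly decreasing one. It is determined by the sets $X\neq\emptyset$ and $Y$ of ranks in these two parts. In particular $\ell\le2N$. Since $f$ was arbitrary, the diameter is at most $2N+1\le2mn^2$.

Next, $u_i$ and $h'(u_i)$ determine $e_i$. Indeed, $h'$ maps every branch of $T$ at $u_i$ to $C$, except the branch through $e_i$. That branch has no homomorphism sending $u_i$ to $h'(u_i)$, since $T\not\to C$.

So $g$ is determined by $X$, $Y$, one of at most $r$ choices for $u_1$, and one of at most $r-1$ choices for each later $u_i$. The number of facts is therefore at most
$$1+\sum_{X\ne\emptyset,\;Y} r\,(r-1)^{|X|+|Y|-1}\;\le\;1+\frac{r}{r-1}\,(r^{2N}-1)\;\le\; r^{2N+1}\;\le\;r^{2mn^2}.\qquad∎$$

### 3.2 Lower Bounds

We first work over a fixed schema $\sigma$. It has unary relations $\mathsf{Zero},\mathsf{Start},\mathsf{Stop}$ and binary relations $\mathsf S,\mathsf A,\mathsf B,\mathsf R_0,\mathsf R_1,\mathsf{Next}$. Let $k\ge2$ and $M=k(k+1)$.

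The difficulty is to allow obstructions of depth about $M$ without allowing arbitrarily deep ones, although $O(k)$ values cannot count to $M$. In our construction, pendant paths give each node of a query a *time* $t$. The node then takes either an $a$-value, which records $t$ modulo $k$, or a $b$-value, which records $t$ modulo $k+1$. Two children with $a$-values force an $a$-value at their parent.

A step that miscounts modulo $k+1$ excludes a $b$-value regardless of what came before. A step between $a$-values that miscounts modulo $k$ is an immediate contradiction. So a long chain of forced values must count correctly modulo $M$. We stop it from cycling by disabling time $0$.

**The negative example $D_k$.** It has $4k+7$ values:

- the *ruler values* $0,\dots,k$ and $\bot$;
- the *main values* $a_i$ for $i\in\mathbb Z_k$, $b_j^d$ for $j\in\mathbb Z_{k+1}$ and $d\in\{0,1\}$, and $w_A,w_B,w_0$.

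We call $w_A,w_B,w_0$ *wild*. For $0\le i,j\le k$ let
$$U_i=\{a_i,w_A\}\cup\{\text{all $b$-values}\},\qquad V_j=\{b_j^0,b_j^1,w_B\}\cup\{\text{all $a$-values}\},$$
and add $w_0$ to $U_0$, $U_k$ and $V_0$. The facts involving ruler values are:

- $\mathsf{Zero}(0)$, $\mathsf S(i,i+1)$ for $i<k$, and $\mathsf S(\bot,z)$ for all ruler values $z$;
- $\mathsf A(i,x)$ for $x\in U_i$, and $\mathsf B(j,x)$ for $x\in V_j$;
- $\mathsf A(\bot,x)$ and $\mathsf B(\bot,x)$ for all main values $x$.

For the other relations, $D_k$ has all facts over main values **except** the following:

- $\mathsf{Start}(x)$ for a $b$-value $x$, and $\mathsf{Stop}(x)$ for an $a$-value $x$;
- $\mathsf{Next}(x,y)$ for an $a$-value $x$ and a $b$-value $y$;
- $\mathsf R_d(a_i,a_{i'})$ with $i'\ne i+1$;
- $\mathsf R_d(a_i,b^d_{j})$ for all $i,j$;
- $\mathsf R_d(b_j^{d'},b^d_{j'})$ with $j'\ne j+1$ and any $d'$.

**The positive example $P_m$.** Its values are $1,\dots,m$. The relations $\mathsf R_0$ and $\mathsf R_1$ are equality, $\mathsf{Next}$ is the successor relation, and all other relations are full.

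**Proposition 3.2.** *$(P_m,D_k)$ has a basis.*

*Proof.* Let $g:G\to P_m$. Below, *small* means that the number of facts is bounded in terms of $k$ and $m$ alone. We either find a small subinstance of $G$ that does not map to $D_k$, or construct a homomorphism $G\to D_k$. This suffices by Lemma 2.1. So assume that all small subinstances encountered map to $D_k$.

*Rulers.* Each argument position in $\sigma$ takes only ruler values or only main values in $D_k$. No value of $G$ occurs in positions of both kinds, since two facts would witness this. We can thus speak of the ruler values and main values of $G$.

A ruler value of $G$ has *number* $i$ if it ends a directed $\mathsf S$-walk of length $i$ that starts in $\mathsf{Zero}$. A walk of this kind of length $k+1$ does not map to $D_k$. Neither do two such walks of different lengths with the same end. So numbers are unique and at most $k$. Send each numbered value to its number, and the other ruler values to $\bot$. This preserves $\mathsf{Zero}$ and $\mathsf S$.

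*Lists.* The *list* of a main value $v$ of $G$ consists of the main values of $D_k$ that lie in all of the following sets:

- $U_i$, for each fact $\mathsf A(z,v)$ where $z$ has number $i$;
- $V_j$, for each fact $\mathsf B(z,v)$ where $z$ has number $j$.

There are at most $2k+2$ such sets, so a small subinstance forces $v$ into its list. Any choice from the lists preserves $\mathsf A$ and $\mathsf B$.

If the list of $v$ contains a wild value, send $v$ there. This preserves all remaining facts that contain $v$.

Otherwise call $v$ *tame*. Its list excludes $w_A$, $w_B$ and $w_0$. So the list lies in some $U_i\cap V_j=\{a_i,b_j^0,b_j^1\}$ with $i\not\equiv0\pmod k$ or $j\ne0$. By the Chinese remainder theorem, we can fix $t(v)\in\{1,\dots,M-1\}$ such that the list lies in $\{a_{t(v)},b^0_{t(v)},b^1_{t(v)}\}$.

*Marking.* We mark tame values in rounds $1,2,\dots$. In a given round, a direction $d\in\{0,1\}$ is *blocked* at $v$ if one of the following holds:

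1. $b^d_{t(v)}$ is not in the list of $v$, or $\mathsf{Start}(v)$ is a fact;
2. there is a fact $\mathsf R_d(u,v)$ with $u$ tame and $t(v)\not\equiv t(u)+1\pmod{k+1}$;
3. there is a fact $\mathsf R_d(u,v)$ or $\mathsf{Next}(u,v)$ with $u$ marked in an earlier round.

The value $v$ is marked in the first round in which both directions are blocked. Each condition rules out $b^d_{t(v)}$. By induction, a value $v$ marked in round $s$ is forced to $a_{t(v)}$ by a subinstance whose size is bounded in terms of $k$ and $s$.

The values marked in the first $mM$ rounds are thus forced by small subinstances. By our assumption, they satisfy:

> (∗) If $v$ is marked, then $a_{t(v)}$ is in its list and $\mathsf{Stop}(v)$ is not a fact. If $u$ and $v$ are marked and $\mathsf R_d(u,v)$ is a fact, then $t(v)\equiv t(u)+1\pmod k$.

Suppose $v$ is marked in round $s$, where $1<s\le mM$. Some direction $d$ was not blocked at $v$ in round $s-1$. For this $d$, condition 2 fails, and condition 3 holds with some $u$ marked in round $s-1$.

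- If the fact is $\mathsf{Next}(u,v)$, then $g(v)=g(u)+1$.
- If it is $\mathsf R_d(u,v)$, then $g(v)=g(u)$, and $t(v)\equiv t(u)+1$ modulo both $k+1$ and $k$. Both times lie in $\{1,\dots,M-1\}$, so $t(v)=t(u)+1$.

In both cases $(g(v),t(v))$ is lexicographically larger than $(g(u),t(u))$. There are only $m(M-1)$ such pairs. So nothing is marked in round $mM$, and hence nothing is marked later. Thus (∗) holds for all marked values.

*The homomorphism.* Send each marked $v$ to $a_{t(v)}$. Send each other tame $v$ to $b^d_{t(v)}$, for a direction $d$ that is never blocked at $v$.

Condition 1 and (∗) show that the lists, $\mathsf{Start}$ and $\mathsf{Stop}$ are respected. Condition 3 handles $\mathsf{Next}$. The three kinds of missing $\mathsf R_d$-facts are avoided by (∗), condition 3 and condition 2, respectively. ∎

We now define a large fitting tree $T$. Each of its *nodes* has an address $(c,t)$ with $1\le c\le m$ and $1\le t<M$.

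- The root has address $(m,M-1)$ and satisfies $\mathsf{Stop}$.
- A node $v$ at $(c,t)$ with $t>1$ has two children $u_0,u_1$ at $(c,t-1)$, with facts $\mathsf R_d(u_d,v)$.
- A node $v$ at $(c,1)$ with $c>1$ has one child $u$ at $(c-1,M-1)$, with the fact $\mathsf{Next}(u,v)$.
- A node at $(1,1)$ satisfies $\mathsf{Start}$, and is called a *start node*.

In addition, each node $v$ at $(c,t)$ has facts $\mathsf A(z,v)$ and $\mathsf B(z',v)$. Here $z$ and $z'$ end fresh $\mathsf S$-paths that start in $\mathsf{Zero}$ and have lengths $t\bmod k$ and $t\bmod(k+1)$.

**Proposition 3.3.** *$T$ fits $(P_m,D_k)$, and $T-\mathsf{Start}(v)\to D_k$ for every start node $v$. There are at least $2^{mk^2}$ start nodes, and two of them are at distance at least $2mk^2$.*

*Proof.* Sending a node at $(c,t)$ to $c$, and all other values to $1$, gives $T\to P_m$.

A node at $(c,t)$ has the list $\{a_t,b^0_t,b^1_t\}$. A homomorphism to $D_k$ must send the start nodes to $a$-values. By induction it sends all nodes to $a$-values, which violates $\mathsf{Stop}$ at the root.

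Now delete $\mathsf{Start}(v)$. Send each node at $(c,t)$ on the path from $v$ to the root to $b_t^d$, where the path enters that node through $\mathsf R_d$. If $t=1$, choose $d$ arbitrarily. Send each other node at $(c,t)$ to $a_t$, and each ruler value to its number. This is a homomorphism, since $\mathsf R_{1-d}(a_{t-1},b^d_t)$ is a fact of $D_k$.

Finally, each path from the root to a start node passes $m(M-2)\ge mk^2$ nodes with two children, beginning with the root. ∎

### 3.3 Lower Bounds for Digraphs

**Theorem 3.4.** *There is a constant $\gamma$ with the following property. For all $m\ge1$ and $k\ge2$, there are digraphs $P$ and $D$ with $|P|\le\gamma m$ and $|D|\le\gamma k$ such that $(P,D)$ has a basis, and a minimal basis has a member with at least $2^{mk^2}$ vertices and diameter at least $2mk^2$. For $m=1$, this holds with no positive example.*

*Proof.* Use the colours $(i,\lambda,U)$ with the following components:

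- a *phase* $i\in\mathbb Z_4$;
- a binary relation $\lambda$ of $\sigma$, or the converse of one, or the symbol $\mathrm{root}$;
- a set $U$ of unary relations of $\sigma$.

A colour is low if its phase is even. Let $\mathbb T$ be the type digraph of the program for the predicates $\mathrm{Col}_c$. It does not depend on $m$ or $k$. We say that a vertex or a type *has* colour $c$ if it carries $\mathrm{Col}_c$.

For a digraph $G$, define a $\sigma$-instance $\Gamma(G)$ on the same vertices, using the colours in $\tau_G$:

1. A vertex that has a colour $(i,\lambda,U)$ satisfies the relations in $U$.
2. Let $u$ and $v$ be joined by an edge in either direction. If $u$ has a colour of phase $i$ and $v$ has a colour $(i+1,\lambda,U)$ with $\lambda\neq\mathrm{root}$, then $\lambda(u,v)$ holds.

For a $\sigma$-instance $I$, define a digraph $\Omega(I)$. Its vertices are the pairs $(s,x)$ of a type $s$ and a value $x$ of $I$ that satisfies the relations that rule 1 prescribes for $s$. It has an edge from $(s,x)$ to $(s',x')$ if $(s,s')$ is an edge of $\mathbb T$ and $x,x'$ satisfy the facts that rule 2 prescribes for adjacent vertices of types $s,s'$. Then $|\Omega(I)|\le|\mathbb T|\cdot|I|$, and
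$$G\to\Omega(I)\quad\text{if and only if}\quad\Gamma(G)\to I.$$
Indeed, a homomorphism $h:\Gamma(G)\to I$ gives the homomorphism $v\mapsto(\tau_G(v),h(v))$. Conversely, if $v\mapsto(s_v,x_v)$ is a homomorphism, then $\tau_G(v)\subseteq s_v$. So $v\mapsto x_v$ preserves all facts of $\Gamma(G)$.

Let $P=\Omega(P_m)$ and $D=\Omega(D_k)$. A digraph $G$ fits $(P,D)$ exactly when $\Gamma(G)$ fits $(P_m,D_k)$. Each fact of $\Gamma(G)$ is generated by at most one edge and the images of at most two paths $Q_c$. Hence $(P,D)$ has a basis, by Proposition 3.2 and Lemma 2.1.

Now turn the tree $T$ of Section 3.2 into a coloured graph $X$. Colour each value by its depth modulo $4$, the relation or converse leading to it from its parent, and its unary relations. Orient the edges from even to odd depth. By Lemma 2.5, $\Gamma(\widehat X)$ is $T$ together with isolated values. So $\widehat X$ fits, and there is a homomorphism $\varphi:G\to\widehat X$ from some member $G$ of a minimal basis.

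The map $\varphi$ is also a homomorphism $\Gamma(G)\to\Gamma(\widehat X)$. If its image missed a start node, then Proposition 3.3 would give $\Gamma(G)\to D_k$, which is impossible. So the image contains all start nodes. Since $G$ is connected, both bounds follow.

For $m=1$, delete $\mathsf{Next}$ from $\sigma$ throughout. Then $P_1$ has all facts, so every digraph maps to $\Omega(P_1)$, and the positive example can be dropped. ∎

## 4 The Case of Weakly Most-General Fitting CQs

In this section there is no positive example, and the negative example is a digraph $H$, which need not have finite duality. We refer to its weakly most-general fitting CQs as its minimal obstructions.

### 4.1 Characterizations and Upper Bounds

An *upper cover* of $H$ is a digraph strictly above $H$ in the homomorphism order, with no digraph strictly between the two. The next observation is a form of the correspondence between gaps and dualities in [4].

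**Proposition 4.1.** *$H$ has an upper cover if and only if it has a minimal obstruction.*

*Proof.* Let $G$ be a minimal obstruction, and suppose $H\to X\to H\uplus G$. The union of the components of $X$ that are sent to $G$ either maps to $H$ or is equivalent to $G$. So $X$ is equivalent to $H$ or to $H\uplus G$.

Conversely, let $X$ be an upper cover, and let $G$ be a component of $X$ with $G\not\to H$. If $G'\to G$ and $G'\not\to H$, then $H\uplus G'$ is equivalent to $X$. Since $G$ is connected, $G\to G'$. ∎

**Lemma 4.2.** *An oriented tree $T$ is both a core and a minimal obstruction of $H$ if and only if $T\not\to H$ and $\mathrm{Fr}(T)\to H$.*

*Proof.* By Theorem 2.3, it suffices to show that the two conditions make $T$ a core. For any edge $e$, we have $T-e\to\mathrm{Fr}(T)$: pair each vertex with the incident edge that leads towards $e$. So all proper subgraphs of $T$ map to $H$, while $T$ does not. ∎

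**Theorem 4.3.** *If a digraph with $n$ vertices has a minimal obstruction, then it has one with at most $(n+1)^{n4^n}$ vertices.*

*Proof.* Take a smallest minimal obstruction $T$. It is a core and a tree. Choose a root and a homomorphism $\varphi:\mathrm{Fr}(T)\to H$. For a non-root vertex $v$ with parent edge $e$, record:

- the set of images of $v$ under homomorphisms from its subtree to $H$;
- the vertex $\varphi(v,e)$;
- the set $\{\varphi(v,e'):e'\ne e\}$.

Suppose that a proper descendant $v'$ of $v$ has the same record. Replace the subtree at $v$ by the subtree at $v'$, and call the result $T'$. The first entry of the record gives $T'\not\to H$. The other two show that $\varphi$ induces a homomorphism $\mathrm{Fr}(T')\to H$. By Lemma 4.2, $T'$ is a smaller minimal obstruction, a contradiction. So the depth of $T$ is at most $n4^n$.

For each branch at a vertex $v$, there is a homomorphism to $H$ from $T$ without that branch. These homomorphisms differ pairwise at $v$, since otherwise two of them would combine to give $T\to H$. So all degrees are at most $n$. ∎

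### 4.2 Lower Bounds

Fix a finite alphabet $\Sigma$. A *$\Sigma$-tree* is a finite rooted tree in which every node is either an unlabeled leaf, or has a label in $\Sigma$, a $0$-child and a $1$-child.

We use colours $(i,d,a)$ with $i\in\mathbb Z_4$, $d\in\{0,1,\mathrm{root}\}$ and $a\in\Sigma\cup\{\mathrm{leaf}\}$. A colour is low if $i$ is even. A $\Sigma$-tree $W$ becomes a coloured graph when each node is coloured by its depth modulo $4$, its direction and its label, and the edges are oriented from low to high.

A colour-preserving homomorphism between $\Sigma$-trees preserves the root, the $d$-children and the labels, so it is an isomorphism. By Lemma 2.5, $\widehat W\to\widehat{W'}$ implies $W=W'$. Moreover, every endomorphism of $\widehat W$ fixes $W$ pointwise. So every digraph equivalent to $\widehat W$ has at least $|W|$ vertices.

**Theorem 4.4.** *Fix $\Sigma$. Given a nondeterministic automaton $\mathfrak A$ on $\Sigma$-trees with $t\geq 1$ transitions, one can construct in polynomial time a loopless digraph $H$ with $O(t)$ vertices whose minimal obstructions are, up to equivalence, exactly the digraphs $\widehat W$ for which $\mathfrak A$ rejects $W$.*

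*Proof.* Extend the program for the predicates $\mathrm{Col}_c$ by the rules
$$\begin{aligned}
\mathrm{Tree}_{i,d}(v)&\leftarrow\mathrm{Col}_{(i,d,\mathrm{leaf})}(v),\\
\mathrm{Tree}_{i,d}(v)&\leftarrow\mathrm{Col}_{(i,d,a)}(v)\wedge\mathrm{Child}_{i,0}(v)\wedge\mathrm{Child}_{i,1}(v)&&(a\in\Sigma),\\
\mathrm{Child}_{i,d}(v)&\leftarrow E(v,w)\wedge\mathrm{Tree}_{i+1,d}(w)&&(i\text{ even}),\\
\mathrm{Child}_{i,d}(v)&\leftarrow E(w,v)\wedge\mathrm{Tree}_{i+1,d}(w)&&(i\text{ odd}).
\end{aligned}$$
Write $\mathrm{Goal}$ for $\mathrm{Tree}_{0,\mathrm{root}}$. It is derivable at a vertex $v$ of $G$ exactly when some $\widehat W$ maps to $G$ with its root sent to $v$. Let $\mathbb T$ be the type digraph, and let $H_0$ be its subgraph induced by the types without $\mathrm{Goal}$. Then $G\to H_0$ if and only if no $\widehat W$ maps to $G$. The digraph $H_0$ depends only on $\Sigma$.

Next we define a coloured graph $B$.

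- Its vertices are the triples $(\delta,i,d)$, where $\delta$ is a transition of $\mathfrak A$. We allow $d=\mathrm{root}$ only if $i=0$ and the target state of $\delta$ is accepting, and we call these the *root vertices*.
- The colour of $(\delta,i,d)$ is $(i,d,a)$, where $a$ is the symbol read by $\delta$.
- If $\delta$ has child states $q_0,q_1$, join $(\delta,i,d)$ to every $(\delta',i+1,d')$ with $d'\in\{0,1\}$ such that $\delta'$ has target state $q_{d'}$. Orient the edge from low to high.

The colour-preserving homomorphisms $W\to B$ are the accepting runs on $W$. So $\widehat W\to\widehat B$ if and only if $\mathfrak A$ accepts $W$.

Put $H=H_0\uplus\widehat B$. It has no loop, since some digraphs do not map to $H_0$ and $\widehat B$ has levels.

If $W$ is rejected, then $\widehat W\not\to H$. No $\widehat{W'}$ maps to a digraph strictly below $\widehat W$, so every such digraph maps to $H_0$. Hence $\widehat W$ is a minimal obstruction.

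Conversely, let $G$ be a minimal obstruction. We may assume that it is connected. Since $G\not\to H_0$, there is a homomorphism $g:\widehat W\to G$ for some $W$. We show that $G\to\widehat W$, which also implies that $W$ is rejected.

Call $G$ *leveled* if its vertices can be given levels in $\{0,\dots,L\}$ that rise by one along each edge. In that case the levels are unique and $g$ preserves them. A *zigzag* from $u$ to $v$ is a path of $2|G|+1$ edges that point alternately forward and backward, starting with a forward edge. Obtain $G^\circ$ from $G$ by replacing edges with zigzags:

- if $G$ is leveled, replace the edges from level $1$ to level $2$;
- otherwise, replace all edges.

Then $G^\circ\not\to\widehat B$. Indeed, a homomorphism would make $G$ leveled, and would send each zigzag to edges between levels $1$ and $2$. These edges are pairwise disjoint, so each zigzag would go to a single edge. This would give $G\to\widehat B$.

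Choose an edge $(u,u')$ of $\widehat W$ from level $1$ to level $2$. Let $G'$ be $\widehat W\uplus G^\circ$ with an additional zigzag from $u$ to $g(u')$. Then $G'\to G$. Also, $G'$ is connected and maps to neither $H_0$ nor $\widehat B$. By minimality, $G\to G'$.

The image of $G$ misses an inner vertex of every zigzag. Delete one such vertex from each zigzag. The image lies in one component of what remains.

Every component other than that of $\widehat W$ maps to a directed path with fewer than $L$ edges. In the leveled case, its levels lie in $\{0,1,2\}$ or in $\{1,\dots,L\}$. In the other case, it is one vertex with pendant pieces of zigzags, and it maps to a path with two edges. Since $\widehat W\to G$, the digraph $G$ maps to no such component.

So $G$ maps to $\widehat W$ with a piece of a zigzag attached at $u$. That piece folds onto $(u,u')$, and hence $G\to\widehat W$. ∎

Each branch of a $\Sigma$-tree spells a word over $\Sigma\times\{0,1\}$, consisting of the labels read and the directions taken. A nondeterministic word automaton yields a tree automaton of linear size that guesses a branch and runs the word automaton on it. This tree automaton rejects exactly the trees all of whose branches are rejected. We use this twice.

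**Theorem 4.5.** *For every $k\ge2$, there is a digraph with $O(k)$ vertices that has a minimal obstruction, and all of whose minimal obstructions have at least $2^{2^k}$ vertices.*

*Proof.* Take a linear recurrence of order $k$ over $\mathbb F_2$ with a primitive characteristic polynomial. In the solution that starts with $z=0^{k-1}1$, the block $z$ recurs exactly at the shifts divisible by $2^k-1$ [10].

Let $\Sigma=\{0,1\}$. A word automaton of size $O(k)$, ignoring directions, can accept the words that have length at most $k$, do not start with $z$, do not end with $z$, or violate the recurrence. For the last test it guesses a position and keeps a running parity over $k+1$ letters.

Rejected words exist, and each has length at least $k+2^k-1$. So rejected trees exist, and each has at least $2^{2^k}$ leaves. Apply Theorem 4.4. ∎

**Theorem 4.6.** *The existence problem for weakly most-general fitting Boolean CQs is ExpTime-complete for one binary relation, no positive example and one negative example, even when a fitting CQ is promised to exist. Deciding whether a digraph has an upper cover is also ExpTime-complete.*

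*Proof.* Membership is shown in [1, Section 3.3]. For hardness, Theorem 4.4 gives a reduction from non-universality of tree automata. The promise holds because the query $E(x,x)$ fits.

Non-universality is ExpTime-hard [11]. We recall the standard argument, to show that $\Sigma$ can be fixed. Fix a linear-space alternating machine with an ExpTime-complete language [12], in which every non-final configuration has two successors.

Call a branch word *valid* if its labels spell a computation path from the initial configuration to an accepting one, with separators between configurations. After an existential configuration, the separator's label names the successor. After a universal one, the direction taken at the separator names it. A word automaton of polynomial size accepts the invalid words by guessing a local error. A tree with only valid branches exists exactly when the machine accepts.

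The last claim follows from Proposition 4.1. ∎

## 5 The Case of Tree CQs

A *tree CQ* is a tree over unary and binary relations with one answer variable. Examples now have one distinguished value, and homomorphisms must preserve distinguished values. Weak most-generality is taken among tree CQs.

**Theorem 5.1.** *The existence problem for weakly most-general fitting tree CQs is ExpTime-complete for two binary relations, no positive example and one negative example, even when a fitting tree CQ is promised to exist.*

*Proof.* Membership is shown in [1, Section 5.3]. For hardness, we again reduce from non-universality.

Take $\mathbb T$ and $\widehat B$ from the proof of Theorem 4.4. The negative example $(J,a)$ extends $\mathbb T\uplus\widehat B$ by values $a,u$, a second relation $R$, and the following facts:

- $R(s,s')$ for all types $s,s'$;
- $R(a,y)$ whenever $y$ is a type without $\mathrm{Goal}$ or a root vertex of $B$;
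- $E(u,u)$, $R(u,u)$, $E(a,u)$, $E(u,a)$ and $R(u,a)$.

Let $q_W(x)$ consist of $R(x,y)$ and a copy of $\widehat W$ rooted at $y$. We use two observations.

1. *If a tree CQ $q(x)$ fits, then $q_W\to q$ for some $W$.* Otherwise, map each subtree attached by a fact $R(x,y)$ to $\mathbb T$ by its least types, and map the other subtrees to $u$. This gives $q\to(J,a)$.
2. *If $\widehat W$ maps to $J$ with its root sent to an $R$-successor of $a$, then that successor is a root vertex of $B$.* Otherwise $\widehat W$ maps into $\mathbb T$, and the type of its root contains $\mathrm{Goal}$.

By (2), $q_W$ fits exactly when $W$ is rejected. Moreover, $q_W$ with an additional fact $R(y,z)$ always fits, so the promise holds.

Suppose $W$ is rejected. If $q$ fits and $q\to q_W$, then (1) gives $q_{W'}\to q$ for some $W'$, and necessarily $W'=W$. So $q_W$ is weakly most-general.

Now suppose that every $W$ is accepted, and let $q(x)$ be a fitting tree CQ with $N$ variables. Some branch of $q$ at $x$ fits by itself. By (1), it consists of a fact $R(x,y)$ and a subtree $Y$ rooted at $y$, and some $\widehat W$ maps to $Y$ with its root sent to $y$. Let $q'(x_0)$ be the path
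$$R(x_0,y_0),\ R(x_1,y_0),\ R(x_1,y_1),\ \dots,\ R(x_N,y_{N-1}),\ R(x_N,y_N),$$
with a copy of $\widehat W$ rooted at each of $y_0,\dots,y_{N-1}$ and a copy of $Y$ rooted at $y_N$. Then $q'\to q$.

The only $R$-predecessor of a root vertex of $B$ is $a$. By (2) and induction, a homomorphism $q'\to(J,a)$ would send every $x_i$ to $a$. It would then map the chosen branch of $q$ to $(J,a)$, which is impossible. So $q'$ fits.

Finally, the image of a homomorphism $q\to q'$ could not reach $y_N$. This would give $q\to q_W\to(J,a)$, a contradiction. Thus $q'$ is strictly more general than $q$, and no fitting tree CQ is weakly most-general. ∎

## 6 Conclusion

Measured by the number of values, the size bound of [1] for relativized dualities with one Boolean negative example can be improved by exactly the logarithmic factor in its exponent, for any fixed arity at least two. The diameter bound is optimal up to a constant. For weakly most-general fittings, one negative digraph already causes doubly exponential size and ExpTime-hardness.

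Two questions remain. First, $D_k$ has $\Theta(k^2)$ facts. For digraphs with finite duality and $s$ edges, our results therefore only place the worst-case size of a minimal obstruction between $2^{\Omega(s)}$ and $2^{O(s^2)}$. Second, our bases have many members. We do not know whether size $2^{\Omega(n^2)}$ is possible for a basis with a single member, that is, for a strongly most-general fitting CQ.

## References

[1] B. ten Cate, V. Dalmau, M. Funk, C. Lutz. Extremal fitting problems for conjunctive queries. PODS 2023. Section references are to the full version, arXiv:2206.05080.

[2] B. Larose, C. Loten, C. Tardif. A characterisation of first-order constraint satisfaction problems. *Log. Methods Comput. Sci.* 3(4), 2007.

[3] R. Briceño, A. Bulatov, V. Dalmau, B. Larose. Dismantlability, connectedness, and mixing in relational structures. *J. Combin. Theory Ser. B* 147, 2021.

[4] J. Nešetřil, C. Tardif. Duality theorems for finite structures (characterising gaps and good characterisations). *J. Combin. Theory Ser. B* 80, 2000.

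[5] J. Nešetřil, C. Tardif. Short answers to exponentially long questions: extremal aspects of homomorphism duality. *SIAM J. Discrete Math.* 19(4), 2005.

[6] M.-P. Béal, J. Senellart. On the bound of the synchronization delay of a local automaton. *Theoret. Comput. Sci.* 205, 1998.

[7] P. Hell, J. Nešetřil. *Graphs and Homomorphisms.* Oxford University Press, 2004.

[8] J. Foniok, C. Tardif. Digraph functors which admit both left and right adjoints. *Discrete Math.* 338, 2015.

[9] P. L. Erdős, D. Pálvölgyi, C. Tardif, G. Tardos. Regular families of forests, antichains and duality pairs of relational structures. *Combinatorica* 37, 2017.

[10] R. Lidl, H. Niederreiter. *Finite Fields.* Second edition, Cambridge University Press, 1997.

[11] H. Seidl. Deciding equivalence of finite tree automata. *SIAM J. Comput.* 19(3), 1990.

[12] A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.
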